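# SHARP LIMITS FOR DEGREE SELECTION IN LEAST SQUARES POLYNOMIAL REGRESSION

Claude

*Autonomous unpublished manuscript*

A polynomial is fitted to $n$ equally spaced observations, and its dimension is selected from $1,\dots,M_n$, where $M_n\ge n^{1/3}$. Risk is measured in the integrated norms of Cox (1988), and the regression function has smoothness $r>1$. For i.i.d. errors with a bounded density and all moments, leave-one-out cross-validation satisfies an asymptotically sharp oracle inequality and attains Cox's rates whenever $M_n\le n-3$. With normal errors this range is exact: the rates fail in high order norms at $M_n=n-2$, and the risk is $2^{n+o(n)}$ at $M_n=n-1$. With normal errors, $C_p$, GCV, FPE and AIC have the same optimality if $M_n/n$ tends to a limit below a critical value, approximately 0.153, 0.152, 0.124 and 0.123, respectively. Above that value the risk grows exponentially, and we find the exponent. For errors whose log tail probability is of order $-t^\alpha$, $0<\alpha<2$, the critical order of $M_n$ for these four criteria is $n^{2/(4-\alpha)}$.

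*Key words and phrases.* Polynomial regression, model selection, cross-validation, rates of convergence, Runge phenomenon, discrete orthogonal polynomials.

## 1. Introduction

Consider the regression model

$$y_i=\theta_*(x_i)+\varepsilon_i,\qquad x_i=(i-1/2)/n,\qquad 1\le i\le n. \tag{1.1}$$

Let $\Lambda_m$ be the space of polynomials of degree less than $m$, and let $\theta_{nm}$ be the least squares fit from $\Lambda_m$. With $\varphi_1,\varphi_2,\dots$ the orthonormal Legendre polynomials on $[0,1]$, put

$$\|\theta\|_\tau^2:=\sum_{\nu\ge1}\nu^\tau\Big(\int_0^1\theta\varphi_\nu\Big)^2 .$$

Thus $\|\cdot\|_0$ is the $L_2$ norm, and $\|\cdot\|_{2k}$ is equivalent to a weighted Sobolev norm of order $k$.

For this design, Cox (1988) approximates the bias and variance of $\theta_{nm}$ uniformly over $m\le M_n=O(n^{2/5-\epsilon})$. When $\|\theta_*\|_{2r}<\infty$, a suitable nonrandom $m$ gives mean squared error $O(n^{-(2r-\tau)/(2r+1)})$ in $\|\cdot\|_\tau$. His Remark 3.2(a) indicates that the design (1.1) permits a somewhat larger $M_n$. The question that motivates his paper, however, concerns *variable degree* regression, in which a criterion selects $\hat m\in\{1,\dots,M_n\}$ from the data. Its risk is

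$$R_{n\tau}:=E\|\theta_{n\hat m}-\theta_*\|_\tau^2 .$$

We determine how far $M_n$ can be increased for this procedure.

For nonrandom $m$ there is little room. By Lemma A.1, the variance of $\theta_{nm}$ equals $\exp\{nG(m/n)\}$ up to powers of $n$, where

$$G(t):=(1+t)\log(1+t)+(1-t)\log(1-t)\ \ge t^2. \tag{1.2}$$

It therefore diverges once $m$ exceeds a constant multiple of $(n\log n)^{1/2}$. A criterion can search beyond this point only if it selects large models rarely enough to offset their variance. The standard criteria differ greatly in this respect.

In the following examples, $S_m$ is the residual sum of squares, and $e_{mi}$ and $h_{mi}$ are the residuals and leverages. We assume $M_n\ge n^{1/3}$ and $\|\theta_*\|_{2r}<\infty$ for some $r>1$. "Optimal," defined in Section 2, means that an oracle inequality holds and that Cox's rates are attained without knowledge of $r$.

**EXAMPLE 1.** Let $\hat m$ minimize the leave-one-out criterion

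$$\mathrm{CV}(m):=\sum_{i=1}^n e_{mi}^2/(1-h_{mi})^2 .$$

If the errors are i.i.d. with a bounded density and all moments, the procedure is optimal for every $M_n\le n-3$. For normal errors, $n-3$ cannot be increased, and $M_n=n-1$ gives $R_{n0}=2^{n+o(n)}$.

**EXAMPLE 2.** Let the errors be i.i.d. $N(0,\sigma^2)$, and let $M_n/n\to\beta$. Each criterion below is optimal if $\beta<\beta_*$. If $\beta>\beta_*$, its risk grows exponentially for every $\theta_*$, including $\theta_*=0$.

| Criterion | Quantity minimized | $\beta_*$, rounded |
|---|---|---|
| $C_p$ | $S_m+2\sigma^2m$ | 0.153 |
| GCV | $S_m/(1-m/n)^2$ | 0.152 |
| FPE | $S_m(n+m)/(n-m)$ | 0.124 |
| AIC | $S_me^{2m/n}$ | 0.123 |

Now let $M_n=n$ and use $S_m+\lambda\sigma^2m$, with $\lambda>1$. Let $\lambda_*\approx5.47$ be the root greater than 1 of $\lambda-1-\log\lambda=4\log2$. The procedure is optimal if $\lambda>\lambda_*$ and has exponentially growing risk if $\lambda<\lambda_*$.

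With double exponential errors, the critical order of $M_n$ for all these criteria falls to $n^{2/3}$. Cross-validation remains optimal up to $n-3$.

The reason for the difference is as follows. Ignore powers of $n$, and suppose the variance of $\theta_{nm}$ is $\gamma$. The deleted residuals at the first few design points then have standard deviation $\gamma^{1/2}$. Cross-validation can select $m$ only if all of them happen to be moderate. With $d\le3$ residual degrees of freedom this has probability $\gamma^{-d/2}$, and $d=3$ is the first value that outweighs $\gamma$. The other criteria see only $S_m$, which carries no trace of the instability. Their failure concerns the expected loss and can be caused by rare events. For $C_p$ with normal errors it cannot be detected through convergence in probability.

There is much earlier work on these criteria. Stone (1977) showed the asymptotic equivalence of AIC and cross-validation for fixed models. Shibata (1981) and Li (1987) proved efficiency for loss at the design points, and Kneip (1994), Baraud (2000) and Birgé and Massart (2007) give risk bounds for that loss or its sequence model analog. In that loss, $C_p$ can search all $n$ nested models. The closest result for integrated risk that we know is Hansen (2014), who treats cross-validation for random designs when all leverages tend to 0. Li's treatment of cross-validation also keeps the leverages away from 1. In Example 1, leverages exponentially close to 1 are what make the method work.

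The growth of polynomials that are bounded on an equally spaced grid was studied by Coppersmith and Rivlin (1992) and Rakhmanov (2007); see also Platte, Trefethen and Kuijlaars (2011). We claim no novelty for (1.2). Occasional enormous errors after degree selection have been seen in simulations, for instance by Schuurmans and Southey (2002). We know of no earlier determination of the thresholds, and no earlier optimality theorem in integrated risk that lets these untruncated procedures search the exponentially unstable models.

## 2. Statement of main results

The design is always (1.1), and $M_n\ge n^{1/3}$.

**ASSUMPTION 1.** The errors are i.i.d., with a law not depending on $n$. They have mean 0, variance $\sigma^2>0$, a bounded density and finite moments of all orders.

For $t,u\in(0,1)$, put

$$\mathcal K(t,u):=t\log\frac tu+(1-t)\log\frac{1-t}{1-u}\quad\text{if }u>t,$$

and $\mathcal K(t,u):=0$ otherwise. The next assumption describes the competitors of cross-validation and assigns to each a rate function $J$.

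**ASSUMPTION 2.** The criterion has one of the following forms.

(i) $\mathrm{crit}(m)=S_m+\lambda\sigma^2m$, with $\lambda>1$ and $M_n\le n$. Here $J(t):=t(\lambda-1-\log\lambda)/2$.

(ii) $\mathrm{crit}(m)=S_m/\{1-u(m/n)\}$, with $M_n\le n-1$. Here $u\in C^2[0,1]$ is increasing and concave, $u(0)=0$, $u'(0)=2$, and $u<1$ on $[0,1)$. We put $J(t):=\mathcal K(t,u(t))/2$, with $J(0)=J(1)=0$. We require that $J$ be continuous on $[0,1]$ and that $J(t)/t$ be nonincreasing.

In case (ii), and for cross-validation, set $\lambda:=2$. In all cases $\hat m$ is the smallest minimizer, and

$$\kappa:=\max\{\lambda-1,(\lambda-1)^{-1}\}.$$

Note that $\kappa=1$ for the five named criteria.

We call a procedure *optimal* if, for all $r>1$, $B>0$, $\delta>0$ and $0\le\tau\le2r$, there is a $C$ such that

$$R_{n0}\le(\kappa+\delta)\min_{m\le M_n}E\|\theta_{nm}-\theta_*\|_0^2+C/n, \tag{2.1}$$

$$R_{n\tau}\le Cn^{-(2r-\tau)/(2r+1)}, \tag{2.2}$$

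for all large $n$, uniformly over $\|\theta_*\|_{2r}\le B$. For $r>1$ the Legendre series of $\theta_*$ converges uniformly, and we identify $\theta_*$ with its sum.

In the divergence statements below, $\theta_*$ is any fixed function with $\|\theta_*\|_{2r}<\infty$, where $r>1$ and $0\le\tau\le2r$.

**THEOREM 2.1.** *Let Assumption 1 hold, and let $\hat m$ minimize* CV.

(a) *If $M_n\le n-3$, the procedure is optimal.*

(b) *If $M_n=n-2$, the errors are normal and $\tau>14$, then $R_{n\tau}\to\infty$.*

(c) *If $M_n=n-1$ and the errors are normal, then $n^{-1}\log R_{n\tau}\to\log2$.*

**THEOREM 2.2.** *Let Assumptions 1 and 2 hold with normal errors, and let $M_n/n\to\beta\in[0,1]$.*

(a) *If $\beta=0$ or $G(\beta)<J(\beta)$, the procedure is optimal.*

(b) *If $G(\beta)>J(\beta)$, then $n^{-1}\log R_{n\tau}\to G(\beta)-J(\beta)$.*

**THEOREM 2.3.** *Let Assumptions 1 and 2 hold. Suppose that $-t^{-\alpha}\log P(|\varepsilon_1|>t)$ is bounded away from $0$ and $\infty$ as $t\to\infty$, where $0<\alpha<2$. There are positive constants $c_1,c_2$, depending only on the error law and the criterion, with the following properties.*

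(a) *If $M_n\le c_1n^{2/(4-\alpha)}$, the procedure is optimal.*

(b) *If $M_n\ge c_2n^{2/(4-\alpha)}$, then $R_{n0}\ge\exp\{n^{\alpha/(4-\alpha)}\}$ for all large $n$.*

## 3. Applications to examples

Example 1 is Theorem 2.1.

**PROOF OF EXAMPLE 2.** The function

$$G(t)/t=\sum_{j\ge1}\frac{t^{2j-1}}{j(2j-1)}$$

increases strictly from 0 to $2\log2$. Under Assumption 2, $J(t)/t$ is nonincreasing and tends to $(\lambda-1-\log\lambda)/2>0$ as $t\downarrow0$. Hence

$$\{G(t)-J(t)\}/t\ \text{ is strictly increasing, and negative near }0. \tag{3.1}$$

The number $\beta_*$ is its zero. For $C_p$ the equation is $G(\beta)=\beta(1-\log2)/2$. The equation $G(1)=J(1)$ gives $\lambda_*$.

It remains to verify Assumption 2(ii) for the other three criteria. For FPE, $u(t)=2t/(1+t)$ and

$$2J(t)/t=t^{-1}\log(1+t)-\log2,$$

which decreases to 0. For GCV, $u(t)=2t-t^2$ and

$$2J(t)/t=1-\log2-\sum_{j\ge1}\Big(\frac1{j+1}-\frac1{2^j}\Big)\frac{t^j}j,$$

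which also decreases to 0. For AIC, $u(t)=1-e^{-2t}$. On the interval where $u=u(t)>t$,

$$\frac d{dt}\frac{2J(t)}t=\frac1t\Big\{\frac{-\log(1-t)}t-\frac{-\log(1-u)}u\Big\}<0,$$

and $J$ vanishes to the right of this interval.

Solving $G=J$ gives $0.1528$, $0.1523$, $0.1244$ and $0.1226$, in the order of the table. The claim about double exponential errors is Theorem 2.3 with $\alpha=1$. □

**REMARK 3.1.** We have not treated $\beta=\beta_*$, or the low order norms for cross-validation with $M_n=n-2$. No attempt was made to optimize the number 14. The proofs use equal spacing through the formulas of the Appendix, so Cox's other beta designs would need further arguments.

## 4. Proof of main theorems

Rescale so that $\sigma=1$. Constants $c,C$ may depend on the fixed parameters, the criterion and the error law. They do not depend on $n$, $m$ or the choice of $\theta_*$ with $\|\theta_*\|_{2r}\le B$. We take $n$ large. An event is *negligible* if its probability is $O(n^{-A})$ for every $A$, uniformly in such $\theta_*$.

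Write $(f,g)_n:=n^{-1}\sum_if(x_i)g(x_i)$, with norm $|\cdot|_n$, and write $|\cdot|$ for Euclidean length. Let $q_1,\dots,q_n$ be orthonormal for $(\cdot,\cdot)_n$, with $\deg q_\nu=\nu-1$. Let $H_m$ be the hat matrix, and let $\Pi_m$ be the $L_2$ projection on $\Lambda_m$. Put

$$Y_\nu:=\sqrt n\,(y,q_\nu)_n=\mu_\nu+Z_\nu,\qquad \mu_\nu:=EY_\nu .$$

The $Z_\nu$ are uncorrelated with variance 1, and

$$\theta_{nm}=n^{-1/2}\sum_{\nu\le m}Y_\nu q_\nu,\qquad S_m=\sum_{\nu>m}Y_\nu^2 .$$

Define

$$b_m:=\sum_{\nu>m}\mu_\nu^2,\qquad \rho_m:=b_m+m,\qquad \gamma_k:=\prod_{j=1}^k\frac{n+j}{n-j},$$

$$m_*:=\lfloor n^{1/(2r+1)}\rfloor,\qquad L:=\lfloor\sqrt n/\log n\rfloor .$$

Then $m_*\le M_n$ and $m_*=o(L)$. Since $b_m\le n|\theta_*-\Pi_m\theta_*|_n^2$, Lemma A.3 gives

$$b_{m_*}\le Cm_*,\qquad b_m\le C\quad(m\ge L). \tag{4.1}$$

We split the risk as $R_{n\tau}=\sum_mD_m$, where

$$D_m:=E\big[\|\theta_{nm}-\theta_*\|_\tau^2\,1\{\hat m=m\}\big].$$

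By Cauchy–Schwarz and Lemma A.1,

$$\|\theta_{nm}-\theta_*\|_\tau^2\le Cn^{\tau+2}\gamma_{m-1}(1+|y|_n^2). \tag{4.2}$$

Every moment of $|y|_n$ is bounded. Hölder's inequality and (A.3) therefore give, for each $\eta\in(0,1)$,

$$D_m\le C_\eta n^{\tau+2}e^{nG(m/n)}P(\hat m=m)^{1-\eta}. \tag{4.3}$$

The first lemma deals with the small models. Its proof follows the method of Li (1987).

**LEMMA 4.1.** *Let Assumption 1 hold. For cross-validation, and for each criterion of Assumption 2, the bounds (2.1) and (2.2) hold with $\sum_{m\le L}D_m$ in place of the risk. For cross-validation, the event $\{L<\hat m\le n^{2/3}\}$ is negligible.*

**PROOF.** We use Whittle's (1960) inequalities. For $p\ge2$, a vector $a$ and a symmetric matrix $A$,

$$E|a'\varepsilon|^p\le C_p|a|^p,\qquad E|\varepsilon'A\varepsilon-\operatorname{tr}A|^p\le C_p(\operatorname{tr}A^2)^{p/2}.$$

Put $U_m:=\varepsilon'H_m\varepsilon-m$ and $V_m:=\sum_{\nu>m}\mu_\nu Z_\nu$. Then

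$$S_m=|\varepsilon|^2+b_m-m-U_m+2V_m,\qquad n|\theta_{nm}-\theta_*|_n^2=\rho_m+U_m. \tag{4.4}$$

Fix a small $\delta\in(0,1/4]$. Let $X_m:=|U_m|+2|V_m|$ and $\Xi:=\max_m(X_m-\delta\rho_m)_+$. For each $p\ge1$,

$$E\,\Xi^p\le\sum_m\frac{EX_m^{2p+4}}{(\delta\rho_m)^{p+4}}\le C\sum_m\rho_m^{-2}\le C. \tag{4.5}$$

We claim that, outside a negligible event,

$$|\mathrm{crit}(m)-S_m-\lambda m|\le\delta\rho_m\qquad\text{for all }m\le L. \tag{4.6}$$

Under Assumption 2(i) there is nothing to prove. Under 2(ii), we may suppose that $\Xi$ and $\big||\varepsilon|^2-n\big|$ are at most $n^{3/4}$. Then $|S_m-n|\le2n^{3/4}+2\rho_m$, and so

$$\mathrm{crit}(m)-S_m=(2+o(1))\,mS_m/n=2m+o(\rho_m).$$

For cross-validation, put $W_m:=(\sum_ih_{mi}e_{mi}^2)^{1/2}$. Let $\tilde W_m$ be the same quantity computed with $\varepsilon$ in place of $y$. Then

$$|W_m-\tilde W_m|^2\le b_m\max_ih_{mi}. \tag{4.7}$$

The quadratic form $\tilde W_m^2$ has mean $m-\sum_ih_{mi}^2$. By Lemma A.2(a), its matrix $A$ satisfies

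$$\operatorname{tr}A^2\le\sum_ih_{mi}^2\le Cm^2n^{-1}\log n.$$

Thus, outside a negligible event,

$$|\tilde W_m^2-m|\le mn^{-1/4}\qquad\text{for all }m\le n^{2/3}. \tag{4.8}$$

For $m\le L$ the leverages tend to 0 uniformly. Hence $\mathrm{CV}(m)-S_m=(2+o(1))W_m^2=2m+o(\rho_m)$, and (4.6) is proved.

Since $\gamma_{L-1}\le C$, (4.2) shows that a negligible event contributes $O(1/n)$ to $\sum_{m\le L}D_m$. Suppose then that (4.6) holds and $\hat m\le L$. For $k\le\min(L,M_n)$, the inequality $\mathrm{crit}(\hat m)\le\mathrm{crit}(k)$ and (4.4) give

$$\{\min(1,\lambda-1)-2\delta\}\rho_{\hat m}\le\{\max(1,\lambda-1)+2\delta\}\rho_k+2\Xi .$$

Consequently, with $C_\lambda$ depending only on $\lambda$,

$$\max\{\hat m,\ n|\theta_{n\hat m}-\theta_*|_n^2\}\le(\kappa+C_\lambda\delta)\rho_k+C_\lambda\Xi. \tag{4.9}$$

Because $nL^{-2r}\to0$, Lemma A.3 gives

$$n\|\theta_{n\hat m}-\theta_*\|_0^2\le(1+\delta)\,n|\theta_{n\hat m}-\theta_*|_n^2+C,$$

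$$\rho_k\le(1+\delta)\,nE\|\theta_{nk}-\theta_*\|_0^2+C.$$

For $k>L$, the variance alone gives

$$nE\|\theta_{nk}-\theta_*\|_0^2\ge\sum_{\nu\le L}\|q_\nu\|_0^2\ge L/2\ge\rho_{m_*},$$

so such a $k$ is covered by using $m_*$ in (4.9). Taking expectations and renaming $\delta$ proves the bound (2.1).

With $k=m_*$, the same estimates give

$$\begin{aligned}\|\theta_{n\hat m}-\theta_*\|_\tau^2&\le2\|\theta_*-\Pi_{m_*}\theta_*\|_\tau^2+2\max(\hat m,m_*)^\tau\|\theta_{n\hat m}-\Pi_{m_*}\theta_*\|_0^2\\&\le Cm_*^{\tau-2r}+C(m_*+\Xi)^{\tau+1}/n .\end{aligned}$$

The bound (2.2) follows from (4.5).

Finally, consider cross-validation with $L<m\le n^{2/3}$. By (4.1), (4.7) and (4.8),

$$\mathrm{CV}(m)\ge S_m+2W_m^2\ge S_m+(2-o(1))m.$$

We may suppose $\Xi\le L/8$, and then (4.4) gives $S_{m_*}-S_m\le(3/2+o(1))m$. Also, $\mathrm{CV}(m_*)\le S_{m_*}+Cm_*$ by (4.6). Hence $\mathrm{CV}(m)>\mathrm{CV}(m_*)$ for all these $m$, outside a negligible event. □

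To prove optimality, it now suffices to show that $\sum_{m>L}D_m=O(1/n)$. For the lower bounds we need to know that a large model seldom gives a good fit by accident.

**LEMMA 4.2.** *Suppose that the $y_i$, or alternatively the $Y_\nu$, are independent with uniformly bounded densities. For $0\le k<n$ and $s>0$,*

$$P\Big(\min_{k<m\le n}\|\theta_{nm}-\theta_*\|_0\le s\gamma_k^{1/2}\Big)\le Cn^4s .$$

**PROOF.** In either set of variables, $\theta_{nm}(0)$ is a linear form. By Lemma A.1, its coefficient vector has squared length

$$n^{-1}\sum_{\nu\le m}q_\nu(0)^2\ge\gamma_k/(2n^2).$$

Conditioning on all variables except the one with the largest coefficient shows that its density is at most $Cn^{3/2}\gamma_k^{-1/2}$. By (A.4),

$$\|\theta_{nm}-\theta_*\|_0\ge\|\theta_{nm}-\Pi_n\theta_*\|_0\ge n^{-1}|\theta_{nm}(0)-\Pi_n\theta_*(0)|.$$

A union bound over $m$ finishes the proof. □

**PROOF OF THEOREM 2.1.** Let $1\le d\le\min(3,n-m)$, and let $\Gamma$ be the upper left $d\times d$ block of $I-H_m$. It is the Gram matrix of the first $d$ rows of $I-H_m$. By the Cauchy–Binet formula, those rows have a $d\times d$ minor whose square is at least $n^{-d}\det\Gamma$.

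Condition on the errors outside the columns of that minor. It follows that $(e_{m1},\dots,e_{md})$ has a density bounded by $Cn^{d/2}(\det\Gamma)^{-1/2}$.

If $\hat m=m$ and $|y|_n\le T$, then $\mathrm{CV}(m)\le\mathrm{CV}(1)\le4nT^2$. In particular, $|e_{mi}|\le2\sqrt n\,T\,\Gamma_{ii}$ for $i\le d$. Lemma A.2(d) now gives

$$P(\hat m=m,\ |y|_n\le T)\le Cn^dT^d\,\frac{\prod_{i\le d}\Gamma_{ii}}{(\det\Gamma)^{1/2}}\le n^CT^d\gamma_m^{-d/2}.$$

Take $T=\gamma_m^\eta$, with $\eta>0$. The moment bounds for $|y|_n$ give

$$E[(1+|y|_n^2)1\{|y|_n>T\}]\le C_\eta\gamma_m^{-2}.$$

Hence, by (4.2),

$$D_m\le C_\eta n^C\gamma_m^{1-d/2+5\eta}. \tag{4.10}$$

For $m\le n-3$, use $d=3$ and $\eta=1/20$. Then $D_m\le n^Ce^{-m^2/(4n)}$ by (A.3). Choose $K$ so large that the terms with $K(n\log n)^{1/2}<m\le n-3$ sum to $O(1/n)$.

For $L<m\le K(n\log n)^{1/2}$ we have $e^{nG(m/n)}\le n^{2K^2}$. By (4.3) and the last assertion of Lemma 4.1, these terms also sum to $O(1/n)$. This proves (a).

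These estimates hold whatever $M_n$ is. Adding (4.10) for $m=n-2$ and $m=n-1$, and using $\gamma_{n-1}\le4^n$, gives the upper bound in (c).

For the lower bounds, let the errors be normal and let $M:=M_n=n-d$, where $d\in\{1,2\}$. Since $e_{Mi}^2\le(1-h_{Mi})S_M$, Lemma A.2(c) gives

$$\mathrm{CV}(M)\le n\gamma_{n-1}S_M.$$

For $k<M$ we have $\mathrm{CV}(k)\ge S_k\ge Y_M^2$. Therefore $\hat m=M$ on the event

$$\{1\le Y_M\le2\}\cap\{S_M<(n\gamma_{n-1})^{-1}\}.$$

The $Y_\nu$ are independent, and those with $\nu\ge M$ have bounded means by (4.1). Thus the second event has probability at least $c(n\gamma_{n-1})^{-d/2}$, and the density of $Y_M$ is at least $c$ on $[1,2]$. In any Hilbert space, $\int_1^2\|tf+g\|^2dt\ge\|f\|^2/12$. Integrating first over $Y_M$, we obtain

$$R_{n\tau}\ge cn^{-1}(n\gamma_{n-1})^{-d/2}\|q_M\|_\tau^2. \tag{4.11}$$

Lemma A.1 and (A.3) give $\|q_M\|_0^2\ge cn^{-5}\gamma_{n-1}$ and $\gamma_{n-1}=4^{n+o(n)}$. With $d=1$, this completes (c).

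For (b), apply Lemma A.3 with $g=q_M$, $v=0$ and smoothness $\tau/2$. Since $|q_M|_n=1$ and $\|q_M\|_0\to\infty$, it gives $\|q_M\|_\tau^2\ge cL^\tau\|q_M\|_0^2$. With $d=2$, (4.11) becomes $R_{n\tau}\ge cn^{-7}L^\tau$. This diverges for $\tau>14$. □

**PROOF OF THEOREM 2.2.** We first show that, for every $\eta>0$ and all large $n$,

$$P(\hat m=m)\le\exp\{-nJ(m/n)+\eta m\},\qquad L<m\le M_n. \tag{4.12}$$

Put $k:=m_*$. The event $F:=\{\mathrm{crit}(m)\le\mathrm{crit}(k)\}$ contains $\{\hat m=m\}$ and depends only on the $Y_\nu$ with $\nu>k$. Let $P_0$ be the law under which these variables have mean 0. Hölder's inequality, applied to the likelihood ratio, gives

$$P(F)\le P_0(F)^{1-\eta}e^{b_k/(2\eta)}.$$

Since $b_k=o(L)$ and $nJ(m/n)\le Cm$, it suffices to prove the bound (4.12) for $P_0(F)$.

Under Assumption 2(i), this is the Chernoff bound

$$P\{\chi^2_{m-k}\ge\lambda(m-k)\}\le e^{-(m-k)(\lambda-1-\log\lambda)/2}.$$

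Under 2(ii), put

$$t:=\frac mn,\qquad \tilde t:=\frac{m-k}{n-k},\qquad 1-\tilde u:=\frac{1-u(t)}{1-u(k/n)}.$$

Then $F=\{S_m\le(1-\tilde u)S_k\}$. Suppose $\tilde u>\tilde t$. Compare $P_0$ with the centered normal law having variances $\tilde u/\tilde t$ for $k<\nu\le m$ and $(1-\tilde u)/(1-\tilde t)$ for $\nu>m$. The log density of $P_0$ with respect to this law is

$$-\frac{n-k}2\mathcal K(\tilde t,\tilde u)-\frac{\tilde u-\tilde t}2\Big(\frac{S_k-S_m}{\tilde u}-\frac{S_m}{1-\tilde u}\Big).$$

The expression in parentheses is nonnegative on $F$. Hence

$$P_0(F)\le\exp\{-(n-k)\mathcal K(\tilde t,\tilde u)/2\},$$

and this bound is trivial when $\tilde u\le\tilde t$.

Now $(\tilde t,\tilde u)=(t,u(t))+O(k/n)$, and $k/n=o(t)$. Fix a small $t_0>0$. For $t\le t_0$, both points lie in the convex region $\{t\le u\le3t,\ u\le1/2\}$, where $\mathcal K$ has bounded gradient. The exponent is then $-nJ(t)+O(k)$. For $t_0\le t\le1-t_0$, uniform continuity gives $-nJ(t)+o(n)$. For $t>1-t_0$ the bound (4.12) exceeds 1 if $t_0$ is small enough, because $J$ is continuous and $J(1)=0$. This proves (4.12).

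Combining (4.3) and (4.12), and renaming $\eta$, we get

$$D_m\le C_\eta n^{\tau+2}\exp\{n(G-J)(m/n)+\eta m\},\qquad L<m\le M_n.$$

In case (a), (3.1) shows that the exponent is at most $-cm$ for small $\eta$. Optimality follows. In case (b), (3.1) shows that the maximum of $G-J$ on $[0,\beta]$ is attained at $\beta$. This gives the required upper bound.

For the lower bound, fix $0<\beta_0<\beta_1<\beta$. Put $k:=\lfloor\beta_0n\rfloor$ and $M:=\lfloor\beta_1n\rfloor$. Let $P_1$ be the law under which the $Y_\nu$ are independent normal with their original means, with variance $a$ for $\nu\le M$ and variance $\tilde a$ for $\nu>M$. The constants $a,\tilde a$ are chosen below. Since $\sum\mu_\nu^2\le Cn$, Kolmogorov's maximal inequality gives, under $P_1$ and uniformly in $m\le M$,

$$S_m/n=b_m/n+a(\beta_1-m/n)+\tilde a(1-\beta_1)+o_P(1). \tag{4.13}$$

Here $b_m\ge0$ and $b_M\le C$.

Under 2(i), take $a>\lambda$ and $\tilde a=1$. By (4.13), with $P_1$ probability tending to 1,

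$$\mathrm{crit}(m)>\mathrm{crit}(M)\qquad\text{for all }m\le k. \tag{4.14}$$

Under 2(ii), choose $v$ with $\max\{\beta_1,u(\beta_1)\}<v<1$. Take $a=v/\beta_1$ and $\tilde a=(1-v)/(1-\beta_1)$. For $t=z\beta_1$, $0\le z\le1$, concavity of $u$ gives

$$\frac{a(\beta_1-t)+\tilde a(1-\beta_1)}{1-u(t)}\ge\frac{1-vz}{1-u(\beta_1)z}.$$

The right side is strictly decreasing in $z$, and equality holds at $z=1$. So (4.14) again has $P_1$ probability tending to 1.

In both cases (4.14) implies $\hat m>k$. By Lemma 4.2, the event

$$F_1:=\{\|\theta_{n\hat m}-\theta_*\|_0^2\ge n^{-10}\gamma_k\}$$

satisfies $P_1(F_1)\to1$.

The Kullback–Leibler divergence of $P_1$ from $P$ is $n(\Delta+o(1))$. Here $\Delta=\beta_1(a-1-\log a)/2$ under 2(i), and $\Delta=\mathcal K(\beta_1,v)/2$ under 2(ii). The entropy inequality gives

$$P_1(F_1)\log\{1/P(F_1)\}\le n(\Delta+o(1))+\log2.$$

Therefore $\liminf n^{-1}\log R_{n0}\ge G(\beta_0)-\Delta$. As $a$, respectively $v$, decreases to its lower limit, $\Delta\to J(\beta_1)$. Finally let $\beta_0,\beta_1\uparrow\beta$, and note that $R_{n\tau}\ge R_{n0}$. □

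**PROOF OF THEOREM 2.3.** (a) We use the following Hanson–Wright inequality [Sambale (2023)]. Let the $\varepsilon_i$ be i.i.d. with mean 0 and variance 1, and let $E\exp(c|\varepsilon_1|^\alpha)<\infty$ for some $c>0$, where $0<\alpha\le2$. Then, for symmetric $A$,

$$P(|\varepsilon'A\varepsilon-\operatorname{tr}A|\ge t)\le2\exp\big[-c'\min\{t^2/\operatorname{tr}A^2,\ (t/\|A\|_{\rm op})^{\alpha/2}\}\big].$$

Choose $\delta>0$ with $\lambda(1-3\delta)>1+\delta$, and let $L<m\le M_n=o(n)$. Except on an event of probability at most $4\exp(-cm^{\alpha/2})$, we have $U_m\le\delta m$ and $\big||\varepsilon|^2-n\big|\le\delta n$. The triangle inequality and (4.1) then give

$$S_{m_*}-S_m\le(1+\delta+o(1))m,\qquad (1-2\delta)n\le S_m\le S_{m_*}\le(1+2\delta)n.$$

It follows that $\mathrm{crit}(m)\ge S_m+\lambda(1-3\delta)m$, while $\mathrm{crit}(m_*)=S_{m_*}+o(m)$. Thus $\hat m\ne m$. By (4.3) with $\eta=1/2$,

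$$D_m\le Cn^{\tau+2}\exp\{2m^2/n-cm^{\alpha/2}/2\}.$$

Since $m^2/n\le c_1^{2-\alpha/2}m^{\alpha/2}$, these terms sum to $O(1/n)$ when $c_1$ is small.

(b) We show that one well placed outlier forces a large model. Put

$$M:=\lceil c_2n^{2/(4-\alpha)}\rceil,\qquad i:=\lceil M^2/(256n)\rceil,\qquad k:=\lfloor M/512\rfloor .$$

Then $M\le M_n$, $M=o(n)$ and $k>L$. By Lemma A.2(a) and (b), $h_{ki}\le1/4$ and $h_{Mi}\to1$. Hence $h_{Mi}-h_{ki}\ge1/2$.

Let $z$ be the data vector with $\varepsilon_i$ replaced by 0. By (4.1) and Markov's inequality, with probability at least $1/2$,

$$|(H_M-H_k)z|^2\le8M,\qquad |(I-H_M)z|^2\le8n.$$

This event is independent of $\varepsilon_i$. Suppose that it occurs and that $|\varepsilon_i|>K\sqrt M$, where $K$ is a large constant depending only on $\lambda$. Then

$$S_k-S_M\ge\big(|\varepsilon_i|/\sqrt2-\sqrt{8M}\big)^2\ge\varepsilon_i^2/4,\qquad S_M\le16n+2\varepsilon_i^2 .$$

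The penalty $\mathrm{crit}(M)-S_M$ is at most $\lambda M$ under 2(i), and at most $3MS_M/n$ under 2(ii). In both cases it is less than $\varepsilon_i^2/4$. Since $\mathrm{crit}(m)\ge S_k$ for $m\le k$, we conclude that $\hat m>k$.

Thus $P(\hat m>k)\ge p/2$, where

$$p:=P(|\varepsilon_1|>K\sqrt M)\ge\exp(-CM^{\alpha/2}).$$

Apply Lemma 4.2 with $s=cpn^{-4}$, choosing $c$ so that its bound is at most $p/4$. This gives

$$R_{n0}\ge cp^3n^{-8}\gamma_k\ge cn^{-8}\exp\{k^2/n-3CM^{\alpha/2}\}.$$

The exponent is $(512^{-2}c_2^2-3Cc_2^{\alpha/2}+o(1))\,n^{\alpha/(4-\alpha)}$. Taking $c_2$ large completes the proof. □

## APPENDIX

Here we collect the facts about the $q_\nu$. Put $N:=n-1$. For $0\le k\le N$, the Hahn polynomial with both parameters 0 is

$$Q_k(s)=\sum_{l=0}^k(-1)^l\binom kl\binom{k+l}l\binom sl\Big/\binom Nl. \tag{A.1}$$

We use two standard facts [Koekoek, Lesky and Swarttouw (2010), Section 9.5]. First, with a suitable choice of signs,

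$$q_{k+1}(x)=\{(2k+1)/\gamma_k\}^{1/2}Q_k(nx-1/2). \tag{A.2}$$

Second, the monic versions $p_k$, in the variable $\xi=2x-1$, satisfy

$$p_{k+1}=\xi p_k-a_kp_{k-1},\qquad a_k=(1-k^2/n^2)\bar a_k,\qquad \bar a_k:=k^2/(4k^2-1).$$

The monic Legendre polynomials $\bar p_k$ satisfy this recurrence with $\bar a_k$ in place of $a_k$.

We have $\log\gamma_k=\sum_{j\le k}G'(j/n)$, where $G'$ is increasing, and $t^2\le G(t)\le2t^2$. Hence

$$e^{k^2/n}\le e^{nG(k/n)}\le\gamma_k\le e^{nG((k+1)/n)},\qquad \gamma_{k-1}\le\gamma_k\le2n\gamma_{k-1}. \tag{A.3}$$

Also, since $\sup\varphi_\nu^2=2\nu-1$,

$$\sup_{[0,1]}|v|\le m\|v\|_0,\qquad v\in\Lambda_m. \tag{A.4}$$

**LEMMA A.1.** *For $0\le k<n$,*

$$\gamma_k/(2n)\le q_{k+1}(0)^2=\sup_{[0,1]}q_{k+1}^2\le(2k+1)\gamma_k .$$

*Consequently, $\gamma_k/(2n^3)\le\|q_{k+1}\|_0^2\le(2k+1)\gamma_k$.*

**PROOF.** We use the positivity argument of Wilson (1970) and Askey (1971). Write $p_k=\sum_jc_{k,j}\bar p_j$, with $c_{k,-1}=0$. The two recurrences give

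$$c_{k+1,j}-c_{k,j-1}=(\bar a_{j+1}-a_k)c_{k,j+1}+a_k(c_{k,j+1}-c_{k-1,j}).$$

If $j+1\le k$, then $\bar a_{j+1}\ge\bar a_k\ge a_k$. Otherwise $c_{k,j+1}=0$. Induction therefore gives $c_{k,j}\ge c_{k-1,j-1}\ge0$. Since $|\bar p_j|\le\bar p_j(1)$ on $[-1,1]$, it follows that $\sup|p_k|=p_k(1)=|p_k(-1)|$.

At $s=-1$ all terms of (A.1) are positive, and the Chu–Vandermonde identity gives

$$Q_k(-1)={}_2F_1(-k,k+1;-N;1)=\gamma_k.$$

Passing to $s=-1/2$ multiplies the $l$th term by $\binom{2l}l4^{-l}$, which lies in $[1/(2k+1),1]$. Now use (A.2) and (A.4). □

**LEMMA A.2.** *Let $1\le m<n$, with $n$ large.*

(a) *For $i\le(n+1)/2$, $h_{mi}=h_{m,n+1-i}\le8m/\sqrt{in}$.*

(b) *If $i-1\le m^2/(256n)$, then $1-h_{mi}\le ne^{-m^2/(2n)}$.*

(c) *For all $i$, $1-h_{mi}\ge1/\gamma_{n-1}$.*

(d) *If $d\le\min(3,n-m)$, the upper left $d\times d$ block $\Gamma$ of $I-H_m$ satisfies $\Gamma_{ii}\le n^C\gamma_m^{-1}$ and $\det\Gamma\ge n^{-C}\gamma_m^{-d}$, with $C$ absolute.*

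**PROOF.** (a) For $v\in\Lambda_m$, write $v_j:=v(x_j)$. Consider the symmetric operator

$$v_j\mapsto(j-1)(n-j+1)(v_j-v_{j-1})-j(n-j)(v_{j+1}-v_j).$$

It does not raise the degree of a polynomial, and in degree $k$ it multiplies the leading coefficient by $k(k+1)$. Its eigenvalues on $\Lambda_m$ are therefore at most $m^2$. If $\sum v_j^2=1$, this gives

$$\sum_{j<n}j(n-j)(v_{j+1}-v_j)^2\le m^2.$$

There is an index $l$ with $i\le l\le\lceil3n/4\rceil$ and $v_l^2\le4/n$. For $i\le j<l$ we have $j(n-j)\ge in/4$. By Cauchy–Schwarz,

$$v_i^2\le\frac4n+\sum_{i\le j<l}|v_{j+1}^2-v_j^2|\le\frac4n+\frac{4m}{\sqrt{in}}\le\frac{8m}{\sqrt{in}}.$$

The supremum of $v_i^2$ over such $v$ is $h_{mi}$.

For the remaining parts, (A.2) gives

$$(I-H_m)_{ij}=\frac1n\sum_{k=m}^{N}\frac{2k+1}{\gamma_k}Q_k(i-1)Q_k(j-1). \tag{A.5}$$

We also use

$$\binom kl\binom{k+l}l=\frac1{(l!)^2}\prod_{j=0}^{l-1}\{k(k+1)-j(j+1)\}. \tag{A.6}$$

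(b) Let $s=i-1$ and $k\ge m$. By (A.1) and (A.6),

$$|Q_k(s)|\le\sum_{l\ge0}\frac{\{k(k+1)s/N\}^l}{(l!)^2}\le\exp\{4k\sqrt{s/n}\}\le e^{k^2/(4n)}.$$

Insert this and $\gamma_k\ge e^{k^2/n}$ into (A.5).

(c) The vector $((-1)^s\binom Ns)_{0\le s\le N}$ is orthogonal to all polynomials of degree less than $N$. Since $Q_N(0)=1$, it equals $(Q_N(s))_{0\le s\le N}$. Keep only the term $k=N$ in (A.5).

(d) For $s=0,1,2$, formulas (A.1) and (A.6) give $|Q_k(s)|\le Cn^2$. This yields the bound on $\Gamma_{ii}$.

The same formulas show that $Q_k(s)$ is a polynomial of degree $s$ in $k(k+1)$. Its leading coefficient has modulus

$$\Big\{(s!)^2\binom Ns\Big\}^{-1}\ge\frac1{2n^2}.$$

The determinant of $[Q_k(s)]_{m\le k<m+d,\ 0\le s<d}$ is the product of these leading coefficients and a Vandermonde determinant in distinct integers. Its modulus is thus at least $(2n^2)^{-d}$. Dropping the positive semidefinite terms with $k\ge m+d$ from (A.5), we get

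$$\det\Gamma\ge(n\gamma_{m+d-1})^{-d}(2n^2)^{-2d}.$$

Now use (A.3). □

**LEMMA A.3.** *Let $r>1$ and $\|g\|_{2r}<\infty$. Then $\sup|g|\le C\|g\|_{2r}$, and*

$$|g-\Pi_mg|_n\le Cm^{-r}\|g\|_{2r},\qquad m\le\sqrt n.$$

*For $v\in\Lambda_L$, each of $\|g-v\|_0$ and $|g-v|_n$ is at most $1+C(\log n)^{-2}$ times the other, plus $CL^{-r}\|g\|_{2r}$. The constant $C$ depends only on $r$.*

**PROOF.** The first bound follows from Cauchy–Schwarz and $\sup\varphi_\nu^2=2\nu-1$.

The design distribution function is within $1/(2n)$ of the uniform one. Integrate by parts, as in Cox (1988), and apply the $L_2$ Markov inequality $\|f'\|_0\le Ck^2\|f\|_0$ for $f\in\Lambda_k$ [Hille, Szegő and Tamarkin (1937)]. This gives

$$\big||f|_n^2-\|f\|_0^2\big|\le\frac1{2n}\int_0^1|(f^2)'|\le\frac{Ck^2}n\|f\|_0^2,\qquad f\in\Lambda_k. \tag{A.7}$$

Put $f_j:=(\Pi_{2^{j+1}m}-\Pi_{2^jm})g$, so that $\|f_j\|_0\le(2^jm)^{-r}\|g\|_{2r}$. For $m\le\sqrt n$, (A.7) gives $|f_j|_n\le C2^j\|f_j\|_0$. Summing over $j\ge0$ proves the second bound.

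For the last assertion, apply (A.7) to $f=\Pi_Lg-v$ and use the triangle inequality in both norms. □

## REFERENCES

ASKEY, R. (1971). Orthogonal expansions with positive coefficients. II. *SIAM J. Math. Anal.* **2** 340–346.

BARAUD, Y. (2000). Model selection for regression on a fixed design. *Probab. Theory Related Fields* **117** 467–493.

BIRGÉ, L. and MASSART, P. (2007). Minimal penalties for Gaussian model selection. *Probab. Theory Related Fields* **138** 33–73.

COPPERSMITH, D. and RIVLIN, T. J. (1992). The growth of polynomials bounded at equally spaced points. *SIAM J. Math. Anal.* **23** 970–983.

COX, D. D. (1988). Approximation of least squares regression on nested subspaces. *Ann. Statist.* **16** 713–732.

HANSEN, B. E. (2014). Nonparametric sieve regression: Least squares, averaging least squares, and cross-validation. In *The Oxford Handbook of Applied Nonparametric and Semiparametric Econometrics and Statistics*. Oxford Univ. Press.

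HILLE, E., SZEGŐ, G. and TAMARKIN, J. D. (1937). On some generalizations of a theorem of A. Markoff. *Duke Math. J.* **3** 729–739.

KNEIP, A. (1994). Ordered linear smoothers. *Ann. Statist.* **22** 835–866.

KOEKOEK, R., LESKY, P. A. and SWARTTOUW, R. F. (2010). *Hypergeometric Orthogonal Polynomials and Their q-Analogues*. Springer, Berlin.

LI, K.-C. (1987). Asymptotic optimality for $C_p$, $C_L$, cross-validation and generalized cross-validation: Discrete index set. *Ann. Statist.* **15** 958–975.

PLATTE, R. B., TREFETHEN, L. N. and KUIJLAARS, A. B. J. (2011). Impossibility of fast stable approximation of analytic functions from equispaced samples. *SIAM Rev.* **53** 308–318.

RAKHMANOV, E. A. (2007). Bounds for polynomials with a unit discrete norm. *Ann. of Math.* **165** 55–88.

SAMBALE, H. (2023). Some notes on concentration for α-subexponential random variables. In *High Dimensional Probability IX*. Birkhäuser, Cham.

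SCHUURMANS, D. and SOUTHEY, F. (2002). Metric-based methods for adaptive model selection and regularization. *Machine Learning* **48** 51–84.

SHIBATA, R. (1981). An optimal selection of regression variables. *Biometrika* **68** 45–54.

STONE, M. (1977). An asymptotic equivalence of choice of model by cross-validation and Akaike's criterion. *J. Roy. Statist. Soc. Ser. B* **39** 44–47.

WHITTLE, P. (1960). Bounds for the moments of linear and quadratic forms in independent variables. *Theory Probab. Appl.* **5** 302–305.

WILSON, M. W. (1970). On the Hahn polynomials. *SIAM J. Math. Anal.* **1** 131–139.
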